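\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dreg}{\text{\rm D-Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fl}{\underline{r}}
\newcommand{\bA}{\bm{A}}
\newcommand{\OK}{\tilde{O}_K}

\title{MNL-Bandit with few changes of the optimal assortment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the MNL-Bandit problem with $N$ items, capacity $K$ and horizon $T$ when every attraction parameter may change arbitrarily in every round. We give a polynomial-time algorithm with expected dynamic regret $\tilde O(K^{7/2}\sqrt{NL^*T})$, where $L^*$ counts only the changes in the identity of the optimal assortment and is unknown to the algorithm. The dependence on $N$, $L^*$ and $T$ is optimal up to logarithmic factors. Earlier guarantees are either linear in $T$ or of order $\sqrt{N^KT}$ in this setting, already for $L^*=1$. More generally, the algorithm competes with every sequence of nearly optimal assortments. Without any tuning, it therefore has regret of order $T^{3/5}$ under smooth drift and of order $\sqrt T$ under trends and seasonal patterns. The proof rests on a new exchange inequality for the MNL payoff and on a random walk that tries swaps in decreasing order of a price threshold.
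\end{abstract}

\section{Introduction}

In the MNL-Bandit problem, a seller has $N$ items with known prices $r_1,\dots,r_N$ and shows an assortment $S$ of at most $K$ of them to each of $T$ customers. The customer buys $i\in S$ with probability $\omega_i/(1+\sum_{j\in S}\omega_j)$, and otherwise buys nothing. The attraction parameters $\omega_i$ are unknown. When they are constant, the optimal regret is $\tilde\Theta(\sqrt{NT})$ \citep{AAGZ,CW}.

\citet{FGG} let the parameters change over time and compare the seller with the best assortment of each round. They obtain the dynamic regret
\begin{equation}\label{eq:old}
\tilde O\Big(\min\big\{\sqrt{NLT},\;N^{1/3}\Delta^{1/3}T^{2/3}+\sqrt{NT}\big\}\Big),
\end{equation}
where $L-1$ is the number of changes of the parameter vector and $\Delta$ is its total variation in a suitable norm. They prove that both terms are tight, and they ask whether structure such as seasonality or product life cycles allows faster learning.

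The measures $L$ and $\Delta$ charge the seller for every movement in demand, including those that call for no response. Suppose that all prices are equal, that all parameters fluctuate from one customer to the next, and that the same $K$ items are always the most attractive. Then \eqref{eq:old} can be linear in $T$, although one assortment is optimal throughout. This leads to a basic question: \emph{can the regret depend only on how often the optimal assortment changes?}

For multi-armed bandits the answer is yes \citep{SK,AGL}. Applying those results with one arm per assortment gives a regret of order $\sqrt{N^KL^*T}$, where $L^*-1$ is the number of changes of the optimal assortment. There is reason to fear that the factor $N^K$ is necessary. \citet{HWC} show that, for arbitrary parameter sequences and assortments of exactly $K$ items, the minimax regret against the best fixed assortment is of order $\min\{T,\sqrt{N^KT}\}$ for every fixed $K$.

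\subsection{Our contributions}

We answer the question positively. Write $\OK$ for a bound that hides factors polynomial in $K$ and $\log(NT)$. We give a polynomial-time algorithm with expected dynamic regret
\[
\OK\big(\sqrt{NL^*T}\big).
\]
The algorithm does not know $L^*$ and uses only the realized payoffs. The parameters of all items, including those in the optimal assortment, may change in every round, and so may the optimal payoff. Learning an assortment that is optimal in each round is thus far easier than learning one that is optimal on average: the factor $\sqrt{N^K}$ becomes $\sqrt N$.

This is a special case of Theorem~\ref{thm:main}. For every sequence of assortments $\bA$, the regret is $\OK(\sqrt{NL(\bA)T}+G(\bA))$, where $L(\bA)$ counts the constant pieces of $\bA$ and $G(\bA)$ measures its total shortfall from optimality. Different choices of $\bA$ give the following guarantees for one and the same algorithm (Corollaries~\ref{cor:switch} and~\ref{cor:smooth}). Factors polynomial in $K$ and logarithms are omitted.

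\begin{center}
\begin{tabular}{lcc}
\hline
Environment & Bound \eqref{eq:old} & This paper\\
\hline
$L^*-1$ changes of the optimal assortment & $T$ & $\sqrt{NL^*T}$\\
Two bounded derivatives in $t/T$ & $N^{1/3}T^{2/3}$ & $N^{2/5}T^{3/5}$\\
$\beta$ bounded derivatives in $t/T$ & $N^{1/3}T^{2/3}$ & $\mathrm{poly}(N)\,T^{\frac{\beta+1}{2\beta+1}}$\\
Polynomial trends plus seasonal cycles & $N^{1/3}T^{2/3}$ & $\mathrm{poly}(N)\sqrt T$\\
\hline
\end{tabular}
\end{center}

\noindent The last three rows answer the question of \citet{FGG} for smooth and seasonal patterns.

\paragraph{Challenges and key technical contributions.}
The algorithms of \citet{AAGZ} and \citet{FGG} estimate the attraction parameters. Here no parameter persists long enough to be estimated, and averaging over time produces a mixture of MNL models. We need a certificate of optimality that is linear in the payoff function, so that it survives such averaging. Our certificate is an exchange inequality (Lemma~\ref{lem:exchange}). It bounds the regret of an assortment $S$ by the summed gains of all single swaps from $S$ toward the optimal assortment.

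The inequality can fail when $S$ contains an item cheaper than every optimal item, and the seller does not know where this price threshold lies. Our second idea is a random walk on assortments that respects all candidate thresholds at once (Lemma~\ref{lem:walk}). Together, the two lemmas reduce dynamic regret to a linear online learning problem whose variance is linear in $N$.

\paragraph{Lower bounds.}
The dependence on $N$, $L^*$ and $T$ is optimal. For algorithms that see only payoffs, we prove a lower bound of order $\sqrt{KNL^*T}$, so some power of $K$ is necessary for them. We do not determine the best power. In particular, \eqref{eq:old} remains better by a factor polynomial in $K$ when $L^*$ is comparable to $L$.

\subsection{Other related literature}

\citet{SK} introduced significant shifts for multi-armed bandits. Smoothly varying rewards were studied by \citet{JXKF} and \citet{Suk}, and the exponents of $T$ in our table agree with their minimax rates. For MNL-Bandit, \citet{CKW} allow a fraction of outlier customers around a fixed model. \citet{CP} study adversarial subset selection with winner feedback and also find regret exponential in the subset size when the payoff is that of the winner.

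We use several existing ideas. The description of optimal MNL assortments by a ranking of items goes back to \citet{RSS}. Local search by exchanges for a fixed MNL model was analyzed by \citet{FJS}. Learning a distribution over transformations of the action is the template of $\Phi$-regret minimization \citep{GGM}, and \citet{ZAFS} replace its fixed point by an average over iterates. Our walk is an ordered and geometrically weighted variant of their device. The weight updates use fixed share \citep{HW} and implicit exploration \citep{Neu}.

To adapt to unknown non-stationarity, we use random multi-scale schedules as in \citet{AGO} and \citet{WL}. We combine them with an idea that \citet{Zhang} developed for adversarial multi-armed bandits: raise the learning rate of a main learner once short-lived learners have beaten it by enough.

\section{Problem formulation}

We are given $K\le N$, a horizon $T\ge2$ and prices $r_1,\dots,r_N\in[0,1]$. Before the first round, an adversary fixes parameters $\omega_i(t)\in(0,1]$ for all $i\in[N]$ and $t\in[T]$. The upper bound $1$ is the standard assumption that no item is more attractive than buying nothing \citep{AAGZ,FGG}.

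We represent empty slots by $K$ \emph{null items} with attraction $0$ and price $1$. Let $n=N+K$, and let $\cS$ be the family of $K$-element subsets of $[n]$. The expected payoff of $S\in\cS$, the optimal payoff and the regret of $S$ in round $t$ are
\[
R_t(S)=\frac{\sum_{i\in S}r_i\omega_i(t)}{1+\sum_{i\in S}\omega_i(t)},\qquad R_t^*=\max_{S\in\cS}R_t(S),\qquad \varepsilon_t(S)=R_t^*-R_t(S).
\]
In round $t$ the seller offers $S(t)\in\cS$ and observes the payoff $r(t)\in[0,1]$, whose conditional mean is $R_t(S(t))$. The dynamic regret is $\dreg=\sum_{t=1}^T(R_t^*-r(t))$.

\begin{definition}
The \emph{floor} of $A\in\cS$ is $\fl(A)=\min_{i\in A}r_i$. The \emph{shortfall} of $A$ in round $t$ is
\[
g_t(A)=R_t^*-\min\{R_t(A),\fl(A)\}\ge0 .
\]
For a sequence $\bA=(A_1,\dots,A_T)$, let $L(\bA)=1+\sum_{t<T}\bm1\{A_t\ne A_{t+1}\}$ and $G(\bA)=\sum_tg_t(A_t)$. Let $L^*$ be the smallest value of $L(\bA)$ over sequences in which each $A_t$ is optimal in round $t$.
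\end{definition}

An assortment is optimal if and only if its shortfall is zero. Indeed, replacing an item of $A$ priced below $R_t(A)$ by a null item strictly increases the payoff, so an optimal assortment has floor at least $R_t^*$. When all prices are $1$, we have $g_t=\varepsilon_t$, and $G(\bA)$ is the dynamic regret of $\bA$.

\section{Algorithm}

We first describe a base learner tuned to a time scale $\tau$. We then describe the full algorithm, which combines copies of it.

\paragraph{Notation.}
We write $S+i-j$ for $(S\cup\{i\})\setminus\{j\}$, and $z^\pm=\max\{\pm z,0\}$. Set
\begin{gather*}
\Lambda=2K^2,\qquad M=1+\lceil4\Lambda\log(\Lambda T)\rceil,\qquad P=\lfloor\log_2T\rfloor+2,\\
V=PM(1+N/K),\qquad \Xi=20K^2\log(nT),\qquad B=6\Lambda\sqrt{\Xi V}.
\end{gather*}
Then $B=O(K^{7/2}\sqrt N\log^{3/2}(NT))$. Let $w_1,\dots,w_M$ be the probability vector with $w_{\ell+1}=(1+\frac1{2\Lambda})w_\ell$. The choice of $M$ ensures $w_1\le1/(\Lambda T)$.

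\begin{definition}
A \emph{rule} $h=(\theta,A,(Z_i)_{i\in A})$ consists of a threshold $\theta\in\{r_1,\dots,r_n\}$, an assortment $A\in\cS$ with $\fl(A)\ge\theta$, and sets $Z_i\in\cS$. It defines a Markov kernel $\Pi_h$ on $\cS$ as follows. From $X$, draw $i\in A$ and $j\in X$ independently and uniformly. Move to $X+i-j$ if $i\notin X$ and $j\notin Z_i$, and stay at $X$ otherwise. The rule with $\theta=\fl(A)$ and all $Z_i=A$ is denoted by $h_A$.
\end{definition}

The set $\cH$ of rules has size at most $n^{3K^2}$. We compete only with the rules $h_A$. The other rules are included to make the computation efficient. Put $\bar p(X,X)=1$, put $\bar p(X,X')=K^{-2}$ if $X'$ is one swap away from $X$, and put $\bar p(X,X')=0$ otherwise. Then $\Pi_h\le\bar p$ for every $h$, and $\sum_{X'}\bar p(X,X')=1+N/K$.

\paragraph{The base learner.}
The learner maintains a distribution $\nu$ on $\cH$ with full support, and divides it into $M$ layers. Partition $[0,1]$ into consecutive intervals, one for each threshold in \emph{decreasing} order, whose lengths are the probabilities of the thresholds under $\nu$. Partition $[0,1]$ a second time into consecutive intervals of lengths $w_1,\dots,w_M$. Let $\phi(\ell\mid\theta)$ be the fraction of the interval of $\theta$ that lies in the $\ell$-th interval of the second partition. With $\theta_h$ the threshold of $h$, define
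\[
p_h(\ell,X,X')=\phi(\ell\mid\theta_h)\,\Pi_h(X,X'),\qquad q(\ell,X,X')=\sum_{h}\nu(h)\,p_h(\ell,X,X').
\]
By construction, $q(\ell,\cdot,\cdot)/w_\ell$ is a Markov kernel.

In each round the learner proposes an assortment. It is \emph{selected} with probability $1/P$, independently of its proposal and of the past, and only then does it use the payoff.

\begin{algorithm}[ht]
\caption{Base learner with scale $\tau\ge1$}\label{alg:base}
Let $\nu$ be uniform on $\cH$, and let $\eta=\sqrt{\Xi/(V\tau)}$\;
\For{each round $t$}{
Draw $\ell\sim w$, and let $X_0$ be the set of null items\;
For $k=1,\dots,\ell$, draw $X_k\sim q(k,X_{k-1},\cdot)/w_k$\;
Toss a fair coin. Propose $X_{\ell-1}$ on heads and $X_\ell$ on tails\;
\eIf{selected}{
Set $y=(1-1/\Lambda)\,r(t)$ on heads and $y=1-r(t)$ on tails\;
Set $\hat c_t(h)=\dfrac{y\,p_h(\ell,X_{\ell-1},X_\ell)}{q(\ell,X_{\ell-1},X_\ell)/P+\eta\,\bar p(X_{\ell-1},X_\ell)}$ for all $h$\;
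}{Set $\hat c_t=0$\;}
With $\Phi_t=\sum_h\nu(h)e^{-\eta\hat c_t(h)}$, update $\nu(h)\gets\big(1-\frac1T\big)\nu(h)e^{-\eta\hat c_t(h)}/\Phi_t+\frac1{T|\cH|}$\;
}
\end{algorithm}

\paragraph{The full algorithm.}
Let $\mathcal T=\{1,2,4,\dots,2^{\lfloor\log_2T\rfloor}\}$. A \emph{dyadic interval} is a set $\{k\tau+1,\dots,(k+1)\tau\}\subseteq[T]$ with $\tau\in\mathcal T$ and $k$ an integer. Algorithm~\ref{alg:full} runs a main learner and occasionally starts a challenger on a dyadic interval. When the challengers have won often enough, it halves the scale of the main learner.

\begin{algorithm}[ht]
\caption{Tracking the optimal assortment}\label{alg:full}
Set $\sigma=\max\mathcal T$ and start a main learner with scale $\sigma$\;
\For{$t=1,\dots,T$}{
For each dyadic interval $I$ that starts at $t$ and has $|I|\le\sigma$, start with probability $\sqrt{|I|/\sigma}$ a challenger with scale $|I|$ and score $Y_I=0$\;
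Draw $\chi_t$ uniformly from the $P$ values in $\{0\}\cup\mathcal T$\;
If a challenger with scale $\chi_t$ is active, select it and offer its proposal. Otherwise offer the proposal of the main learner, and select the main learner only if $\chi_t=0$\;
Observe $r(t)$ and update all active learners\;
\For{each active challenger $I$}{
$Y_I\gets Y_I+P\,r(t)\,(\bm1\{\chi_t=|I|\}-\bm1\{\chi_t=0\})$\;
If $Y_I\ge16B\sqrt{|I|}$, record a win at scale $|I|$\;
If $|Y_I|\ge16B\sqrt{|I|}$ or $I$ ends at $t$, stop the challenger\;
}
If $\sigma>1$ and some scale has $k_\sigma=\lceil T/\sigma+5\log T\rceil$ wins, then stop all learners, erase all wins, halve $\sigma$ and start a new main learner with scale $\sigma$\;
}
\end{algorithm}

\paragraph{Regret bounds.}
Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every instance and every sequence of assortments $\bA$, Algorithm~\ref{alg:full} satisfies
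\[
\E[\dreg]\le C\,K^{7/2}\sqrt{N\,L(\bA)\,T}\,\log^{7/2}(NT)+C\,K^2\,G(\bA)\log^2T .
\]
It can be implemented with $\mathrm{poly}(N,T)$ arithmetic operations.
\end{theorem}

Taking $\bA$ to be a sequence of optimal assortments gives the bound announced in the introduction.

\begin{corollary}\label{cor:switch}
Algorithm~\ref{alg:full} satisfies $\E[\dreg]=\tilde O(K^{7/2}\sqrt{NL^*T})$.
\end{corollary}

Minor changes of the optimal assortment need not be counted either, in the spirit of \citet{SK}. If $[T]$ splits into $\tilde L$ intervals $I$, each with an assortment of total shortfall at most $\sqrt{N|I|}$, then Theorem~\ref{thm:main} gives $\OK(\sqrt{N\tilde LT})$. The next corollary treats structured non-stationarity.

\begin{corollary}\label{cor:smooth}
Suppose that $\omega_i(t)=f_i(t/T)$ for functions $f_i:[0,1]\to(0,1]$, and let $H\ge1$ be a constant. Algorithm~\ref{alg:full} has the following expected dynamic regret.
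\begin{enumerate}
\item[(i)] It is $\OK(N^{2/5}T^{3/5})$ if $|f_i'|,|f_i''|\le H$ for all $i$.
\item[(ii)] It is $\tilde O(\mathrm{poly}(N)\,T^{(\beta+1)/(2\beta+1)})$ if $|f_i^{(\beta)}|\le H$ for all $i$, where $\beta\ge1$ is a fixed integer.
\item[(iii)] It is $\tilde O(\mathrm{poly}(N,d)\sqrt T)$ if each $f_i$ is a polynomial of degree at most $d$ plus a sum of sinusoids with angular frequencies at most $d$ and total amplitude at most $H$. The frequencies are unknown and may differ between items.
\end{enumerate}
\end{corollary}

\paragraph{Key ideas.}
Take one step from $X$ to $X'$ and extrapolate its effect by the factor $\Lambda$:
\[
U_t(X,X')=R_t(X)+\Lambda\big(R_t(X')-R_t(X)\big).
\]
If the step follows the rule of an optimal assortment, the mean of $U_t$ is at least $R_t^*$. If it follows the learner's own mixture of rules, the gains nearly telescope along the walk, and the mean of $U_t$ falls short of $R_t^*$ by at least half the learner's regret, up to $1/T$. The optimal rule therefore beats the mixture, in every round, by an amount proportional to the regret. Exponential weights prevent this advantage from accumulating. Each assortment has only $KN$ neighbors, which keeps the variance of the estimates linear in $N$.

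\section{Analysis}

This section states the four lemmas behind Theorem~\ref{thm:main}. All proofs are in Appendix~\ref{apx:analysis}.

\subsection{The exchange inequality}

\begin{lemma}\label{lem:exchange}
For every round $t$ and all $A,S\in\cS$ with $\fl(S)\ge\fl(A)$,
\[
\varepsilon_t(S)\le2\sum_{i\in A\setminus S}\ \sum_{j\in S\setminus A}\big(R_t(S+i-j)-R_t(S)\big)+11K^2g_t(A).
\]
\end{lemma}

Individual terms of the sum can be negative, even if $A$ is optimal. What matters is that the swaps and their coefficients do not depend on the attraction parameters.

\begin{remark}
The condition on the floors cannot be dropped. Let $K=2$, let $x>0$ be small and put $\lambda=x/(1+2x)$. Let $A$ consist of two items with price $1$ and attraction $x$. Let $S$ consist of a null item and an item with price $3\lambda$ and attraction $1$. Then $A$ is optimal and $S$ has regret $\lambda/2$, but the four gains sum to less than $2x^2$.
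\end{remark}

\subsection{The sorted walk}

Fix a round $t$ of Algorithm~\ref{alg:base} and condition on the past. Let $\nu_t$ be the current distribution, let $\mu_\ell$ be the law of $X_{\ell-1}$ when the walk is run for all $M$ steps, and let $x_t$ be the expected value of $\varepsilon_t$ at the proposal. For each $h$, the numbers $\mu_\ell(X)p_h(\ell,X,X')$ form a probability distribution. Define
\[
\bar y_t(X,X')=\frac12-\frac{U_t(X,X')}{2\Lambda},\qquad c_t(h)=\sum_{\ell,X,X'}\mu_\ell(X)\,p_h(\ell,X,X')\,\bar y_t(X,X').
\]
Here $\bar y_t(X,X')$ is the mean of the variable $y\in[0,1]$, given that the last step goes from $X$ to $X'$.

\begin{lemma}\label{lem:walk}
For every $A\in\cS$,
\[
x_t\le4\Lambda\big(\langle\nu_t,c_t\rangle-c_t(h_A)\big)+22K^2g_t(A)+2/T .
\]
\end{lemma}

\subsection{Regret and running time of the base learner}

\begin{lemma}\label{lem:base}
Run Algorithm~\ref{alg:base} with scale $\tau$ from a fixed round. With probability at least $1-T^{-4}$, every interval $I\subseteq[T]$ of its rounds and every $A\in\cS$ satisfy
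\[
\sum_{t\in I}x_t\le B\Big(\sqrt\tau+\frac{|I|}{\sqrt\tau}\Big)+22K^2\sum_{t\in I}g_t(A).
\]
\end{lemma}

\begin{lemma}\label{lem:time}
A round of Algorithm~\ref{alg:base} can be implemented with $\mathrm{poly}(N,T)$ arithmetic operations.
\end{lemma}

\subsection{Combining the pieces}

If $L(\bA)$ were known, one base learner with $\tau=T/L(\bA)$ would suffice, by Lemma~\ref{lem:base}. Algorithm~\ref{alg:full} searches for a suitable scale. Since regret is nonnegative in every round, a challenger can win only where the main learner has large regret. The search therefore stops once the scale is small enough. Conversely, large regret of the main learner produces many wins, unless it is explained by the changes or the shortfall of $\bA$. Appendix~\ref{apx:analysis} makes both statements precise.

\section{Lower bounds}

\paragraph{Dependence on $N$, $L^*$ and $T$.}
For $K\le N/4$, \citet[Theorem~2]{FGG} prove a lower bound of order $\min\{T,\sqrt{NLT}\}$ on instances with at most $L$ stationary pieces. These instances have $L^*\le L$. Hence Corollary~\ref{cor:switch} is optimal in $N$, $L^*$ and $T$, up to logarithms.

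\paragraph{Dependence on $K$.}
Algorithm~\ref{alg:full} never uses the identity of the purchased item. Every such algorithm must lose a power of $K$.

\begin{theorem}\label{thm:lower}
Let $K\le N/4$ and $1\le L\le T$. For every algorithm that observes only the payoffs, there is an instance with unit prices and $L^*\le L$ on which $\E[\dreg]\ge\frac1{150}\min\{T,\sqrt{KNLT}\}$.
\end{theorem}

The proof, in Appendix~\ref{apx:lower}, adapts the averaging argument of \citet{CW}.

\paragraph{The factor in front of $G(\bA)$.}
With unit prices, the proof of Theorem~\ref{thm:main} needs no null items and allows zero attractions, and $X_0$ can be any assortment. The theorem therefore also holds in the model of \citet{HWC}, where exactly $K$ items are offered. In that model, for $K\ge2$, the factor in front of $G(\bA)$ cannot be lowered to $1$. Otherwise constant sequences $\bA$ would give regret $\OK(\sqrt{NT})$ against the best fixed assortment. This contradicts their lower bound, whose hard instances are oblivious.

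\section*{Conclusion and further directions}

Up to factors polynomial in $K$ and logarithms, the regret of MNL-Bandit is governed by the number of changes of the optimal assortment, however much the preferences move in between. The main open question is whether observing the purchased item removes the dependence on $K$. It would also be interesting to allow attraction parameters larger than $1$, and constraints other than a bound on the size. Our exchange inequality uses both restrictions.

\appendix

\section{Analysis: Omitted proofs}\label{apx:analysis}

\subsection{Proof of Lemma~\ref{lem:exchange}}

We drop the index $t$. Write $\omega(X)=\sum_{k\in X}\omega_k$, $W(X)=1+\omega(X)$ and $g=g(A)$. If $S=A$, the claim follows from $\varepsilon(A)\le g$, so assume $S\ne A$.

\paragraph{Step 1: a formula for the regret.}
Let $a_k=\omega_k(r_k-R^*)$. For every $X\in\cS$,
\begin{equation}\label{eq:lin}
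W(X)\varepsilon(X)=R^*-\sum_{k\in X}a_k .
\end{equation}
The left side has minimum $0$, so $R^*$ is the sum of the $K$ largest $a_k$. Let $\lambda$ be the $K$-th largest. The null items ensure $\lambda\ge0$. With $e_k=a_k-\lambda$ we have $\sum_ke_k^+=R^*-K\lambda$, and \eqref{eq:lin} becomes
\begin{equation}\label{eq:gap}
W(X)\varepsilon(X)=\sum_{k\notin X}e_k^++\sum_{k\in X}e_k^- .
\end{equation}

Let $I=A\setminus S$, $J=S\setminus A$ and $m=|I|=|J|\ge1$. Put $d_i=e_i^+$ for $i\in I$ and $d_j=e_j^-$ for $j\in J$, and define
\[
D=\sum_{k\in I\cup J}d_k,\qquad \xi=\sum_{k\notin A\cup S}e_k^++\sum_{k\in A\cap S}e_k^-,\qquad \gamma=W(A)\varepsilon(A)\le(K+1)g .
\]
Write $W=W(S)$. Applying \eqref{eq:gap} to $S$ and to $A$ gives
\begin{equation}\label{eq:two}
W\varepsilon(S)=D+\xi,\qquad \gamma=\xi+\sum_{i\in I}e_i^-+\sum_{j\in J}e_j^+ .
\end{equation}

\paragraph{Step 2: summing the gains.}
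For $i\in I$ and $j\in J$, let $W_{ij}=W(S+i-j)\ge1$ and $\psi_{ij}=(\omega_j-\omega_i)^+/W_{ij}$. Then $W/W_{ij}\le1+\psi_{ij}$. By \eqref{eq:gap}, and because $D+\xi-d_i-d_j\ge0$,
\begin{align*}
R(S+i-j)-R(S)&=\frac{D+\xi}{W}-\frac{D+\xi-d_i-d_j+e_i^-+e_j^+}{W_{ij}}\\
&\ge\frac{d_i+d_j-(D+\xi-d_i-d_j)\psi_{ij}}{W}-e_i^--e_j^+ .
\end{align*}
Since $\omega_j\le1$, we have $W_{ij}\ge\omega(S)$. So either $\omega(J)=0$ and all $\psi_{ij}$ vanish, or
\begin{equation}\label{eq:psi}
\psi_{ij}\le(\omega_j-\omega_i)^+/\omega(S).
\end{equation}
In both cases each row sum $\sum_j\psi_{ij}$ is at most $1$. Let $\Psi_k$ be the sum of $\psi_{ij}$ over the pairs that do not involve $k$. Then $\Psi_i\le m-1$ for $i\in I$, and $\Psi_j\le m$ for $j\in J$.

Let $\Gamma$ denote the double sum in the lemma. Summing over all pairs and using \eqref{eq:two},
\begin{equation}\label{eq:Gamma}
\Gamma\ge\frac1W\sum_{k\in I\cup J}d_k(m-\Psi_k)-\frac{m\xi}{W}-m(\gamma-\xi)\ge\frac1W\sum_{k\in I\cup J}d_k(m-\Psi_k)-m\gamma .
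\end{equation}

\paragraph{Step 3: using the floors.}
Let $i_0$ be a cheapest item of $A$, and let $j_0$ be a most attractive item of $J$. By assumption, $r_j\ge r_{i_0}$ for all $j\in J$.

\emph{Case 1: $\omega_{i_0}\ge\omega_{j_0}/2$.} We claim that $\Psi_j\le m-\frac12$ for all $j\in J$. This is clear if $\omega_{j_0}=0$, so suppose $\omega_{j_0}>0$. If $i_0\in I$, then $(\omega_j-\omega_{i_0})^+\le\omega_j/2$ for all $j\in J$, so row $i_0$ sums to at most $\frac12$ and the claim follows. If $i_0\in A\cap S$, let $v=\omega(J\setminus\{j\})\le(m-1)\omega_{j_0}$. By \eqref{eq:psi}, each of the $m$ rows, without column $j$, sums to at most
\[
\frac{v}{v+\omega_{i_0}}\le\frac{m-1}{m-1/2}\le1-\frac1{2m},
\]
and the claim follows again. Now \eqref{eq:Gamma} gives $\Gamma\ge D/(2W)-m\gamma$.

\emph{Case 2: $\omega_{i_0}<\omega_{j_0}/2$.} We claim that $\lambda\le2\gamma$. By \eqref{eq:gap} for $X=A$, we have $e_{i_0}^-+e_{j_0}^+\le\gamma$. If $r_{i_0}\ge R^*$, then $a_{j_0}\ge2a_{i_0}$, which rearranges to $\lambda\le e_{j_0}-2e_{i_0}\le2\gamma$. If $r_{i_0}<R^*$, then $a_{i_0}\le0$, so $\lambda\le-e_{i_0}\le\gamma$. This proves the claim.

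Each $j\in J$ satisfies $-a_j\le(R^*-r_{i_0})^+\le g$. Therefore $d_j=(\lambda-a_j)^+\le2\gamma+g$, and
\[
\sum_{k\in I\cup J}d_k(m-\Psi_k)\ge\sum_{i\in I}d_i\ge\frac D2-\frac12\sum_{j\in J}d_j\ge\frac D2-m\Big(\gamma+\frac g2\Big).
\]

In both cases, $2\Gamma\ge D/W-4m\gamma-mg$. By \eqref{eq:two}, $D/W\ge\varepsilon(S)-\gamma$. Hence
\[
\varepsilon(S)\le2\Gamma+\big((4K+1)(K+1)+K\big)g\le2\Gamma+11K^2g .\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:walk}}

Let $U(h)$ be the mean of $U_t(X,X')$ under the distribution $\mu_\ell(X)p_h(\ell,X,X')$. Then $c_t(h)=\frac12-U(h)/(2\Lambda)$.

We first bound $U(h_A)$ from below. Suppose that $\phi(\ell\mid\fl(A))>0$. The thresholds are arranged in decreasing order, so every $\theta$ with $\phi(k\mid\theta)>0$ for some $k<\ell$ satisfies $\theta\ge\fl(A)$. A rule inserts only items priced at or above its threshold, and $\fl(X_0)=1$. Thus $\fl(X)\ge\fl(A)$ for every $X$ in the support of $\mu_\ell$. For such $X$, Lemma~\ref{lem:exchange} and $\Lambda=2K^2$ give
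\begin{align*}
\sum_{X'}\Pi_{h_A}(X,X')\,U_t(X,X')&=R_t(X)+2\sum_{i\in A\setminus X}\sum_{j\in X\setminus A}\big(R_t(X+i-j)-R_t(X)\big)\\
&\ge R_t^*-11K^2g_t(A).
\end{align*}
Averaging over $\ell$ and $X$ yields $U(h_A)\ge R_t^*-11K^2g_t(A)$.

Next we bound $\langle\nu_t,U\rangle$ from above. Let
\[
\alpha=\sum_{\ell=1}^Mw_\ell\,\E[\varepsilon_t(X_{\ell-1})],\qquad \alpha'=\sum_{\ell=1}^Mw_\ell\,\E[\varepsilon_t(X_\ell)].
\]
Then $x_t=(\alpha+\alpha')/2$ and $R_t^*-\langle\nu_t,U\rangle=\Lambda\alpha'-(\Lambda-1)\alpha$. Since $0\le\varepsilon_t\le1$, shifting the index shows that $\alpha\le w_1+(1+\frac1{2\Lambda})\alpha'$. Therefore
\[
R_t^*-\langle\nu_t,U\rangle-\frac{x_t}2=\Big(\Lambda-\frac14\Big)\alpha'-\Big(\Lambda-\frac34\Big)\alpha\ge-\Lambda w_1\ge-\frac1T .
\]
Together, the two bounds give $x_t\le2\big(U(h_A)-\langle\nu_t,U\rangle\big)+22K^2g_t(A)+2/T$, as claimed.\hfill$\square$

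\subsection{Proof of Lemma~\ref{lem:base}}

Let $\E_t$ denote expectation given the past. The learner is selected with last step $(\ell,X,X')$ with probability $\mu_\ell(X)q(\ell,X,X')/P$. The sums below run over the triples with $q>0$, and we omit their arguments. Using $0\le y\le1$, $p_h\le\bar p$ and $P\sum\mu\bar p\le V$, we obtain
\begin{align*}
\E_t\langle\nu_t,\hat c_t\rangle&=\sum\mu\,q\,\bar y_t\Big(1-\frac{\eta\bar p}{q/P+\eta\bar p}\Big)\ge\langle\nu_t,c_t\rangle-\eta V,\\
\E_t\langle\nu_t,\hat c_t^{\,2}\rangle&\le\sum\mu\,\frac qP\cdot\frac{\bar p\,q}{(q/P)^2}\le V .
\end{align*}
Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, it follows that
\begin{equation}\label{eq:mgf1}
\E_t\Phi_t\le\exp\big(-\eta\langle\nu_t,c_t\rangle+\tfrac32\eta^2V\big).
\end{equation}
When the learner is selected, put $z=\eta Pyp_h/q$. Because $\bar p\ge yp_h$, we have $\eta\hat c_t(h)\le z/(1+z)\le\log(1+z)$. Hence
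\begin{equation}\label{eq:mgf2}
\E_te^{\eta\hat c_t(h)}\le1+\eta c_t(h)\le e^{\eta c_t(h)} .
\end{equation}

Let $\kappa=\log(2T^6n^K)$. Apply Markov's inequality to the product supermartingales given by \eqref{eq:mgf1} and \eqref{eq:mgf2}, and take a union bound over $I$ and $A$. With probability at least $1-T^{-4}$, for all $I$ and $A$,
\[
\sum_{t\in I}\log\Phi_t\le-\eta\sum_{t\in I}\langle\nu_t,c_t\rangle+\tfrac32\eta^2V|I|+\kappa,\qquad
\eta\sum_{t\in I}\hat c_t(h_A)\le\eta\sum_{t\in I}c_t(h_A)+\kappa .
\]
The weight of $h_A$ is at least $1/(T|\cH|)$ at the start of $I$ and at most $1$ after its end. As $(1-1/T)^T\ge1/4$, the update rule implies
\[
-\sum_{t\in I}\log\Phi_t\le\eta\sum_{t\in I}\hat c_t(h_A)+\log(4T|\cH|).
\]
We have $\log(4T|\cH|)+2\kappa\le\Xi$. Adding the three inequalities gives
\[
\sum_{t\in I}\big(\langle\nu_t,c_t\rangle-c_t(h_A)\big)\le\frac\Xi\eta+\frac32\eta V|I|=\sqrt{\Xi V}\Big(\sqrt\tau+\frac{3|I|}{2\sqrt\tau}\Big).
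\]
The claim follows by summing Lemma~\ref{lem:walk} over $I$ and using $2\le2\Lambda\sqrt{\Xi V\tau}$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:time}}

Unrolling the update expresses $\nu_t$ as a linear combination of the at most $T$ functions $h\mapsto\exp(-\eta\sum_{s\le s'<t}\hat c_{s'}(h))$. The coefficients are determined by $|\cH|$ and the earlier normalizers $\Phi_{s'}$. For a fixed threshold $\theta$, both $\Pi_h(X,X')$ and $\hat c_{s'}(h)$ are affine in the indicators $\bm1\{i\in A,\ j\notin Z_i\}$. On the rules with threshold $\theta$, each of these functions is therefore a constant times
\[
\prod_{i\in A}\prod_{j\notin Z_i}b_{ij}
\]
for a matrix $(b_{ij})$ that we store and update.

The sum of the inner product over $Z_i$ is the elementary symmetric polynomial of degree $n-K$ in $(b_{ij})_{j\in[n]}$. The remaining sum over $A$ is the elementary symmetric polynomial of degree $K$ in the resulting values, restricted to the items with $r_i\ge\theta$. Each such polynomial takes $O(n^2)$ operations by dynamic programming. The mass of the event $\{i\in A,\ j\notin Z_i\}$ is the decrease of the total when $b_{ij}$ is set to zero. These quantities determine $\phi$ and $q$. The numbers $|\cH|$ and $\Phi_t$ are sums of the same form.\hfill$\square$

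\subsection{Proof of Theorem~\ref{thm:main}}

At most $P$ learners are active at a time, so the running time follows from Lemma~\ref{lem:time}. Fix $\bA$, and abbreviate $L=L(\bA)$, $G=G(\bA)$ and $G_I=\sum_{t\in I}g_t(A_t)$. Put
\[
Q=B\sqrt{LT}+22K^2G .
\]
We show that $\E[\dreg]=O(Q\log^2T)$, and we may assume $Q\le T$. A \emph{phase} is the lifetime of one main learner.

\paragraph{Step 1: a coupling.}
For each $\sigma\in\mathcal T$ and $a\in[T]$, run a virtual main learner with scale $\sigma$ on $[a,T]$, selected when $\chi_t=0$. For each dyadic $I$, run a virtual challenger on all of $I$, selected when $\chi_t=|I|$. Give each virtual learner its own random bits and its own simulated customer in every round. Independently, for each $\sigma$ and each dyadic $I$ with $|I|\le\sigma$, toss a \emph{launch coin} with success probability $\sqrt{|I|/\sigma}$.

We realize Algorithm~\ref{alg:full} with these learners and coins. The payoff $r(t)$ is the simulated payoff of the learner whose proposal is offered. This gives the correct law. Because the parameters are fixed in advance, the virtual learners are independent of the launch coins.

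Fix $(\sigma,a)$, and write $x_t$ for the conditional expected regret of that main learner's proposal. Write $z_t^I$ for the same quantity for challenger $I$. For a dyadic $I\subseteq[a,T]$ with $|I|\le\sigma$, the simulated payoffs define the score $Y_I$ throughout $I$. Its increments lie in $[-P,P]$ and have conditional means $x_t-z_t^I$. Call $I$ \emph{winning} if the score reaches $16B\sqrt{|I|}$ before it reaches $-16B\sqrt{|I|}$. This property does not depend on the launch coins.

Let $\mathcal E$ be the event that the following hold for all $(\sigma,a)$.
\begin{enumerate}
\item[(E1)] The conclusion of Lemma~\ref{lem:base} holds for every virtual learner.
\item[(E2)] Throughout each $I$, the score is within $4B\sqrt{|I|}$ of the partial sum of $x_t-z_t^I$.
\item[(E3)] For all $b\in[a,T]$ and all scales $\tau\le\sigma$, let $\mu$ be $\sqrt{\tau/\sigma}$ times the number of winning intervals of length $\tau$ in $[a,b]$. The number of these intervals with a successful launch coin lies between $\mu/2-5\log T$ and $2\mu+5\log T$.
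\end{enumerate}
There are at most $T^2+2T$ virtual learners, so (E1) fails with probability $O(1/T)$. Each of (E2) and (E3) consists of at most $T^4$ conditions. By the Azuma--Hoeffding inequality, a condition in (E2) fails with probability at most $2e^{-8B^2/P^2}\le2T^{-5}$, where we use $M\ge P$ and hence $B^2\ge\Xi P^2$. A binomial variable $Z$ with mean $\mu$ satisfies $\E e^Z\le e^{2\mu}$ and $\E e^{-Z}\le e^{-\mu/2}$. Conditionally on the virtual learners, a condition in (E3) therefore fails with probability at most $2T^{-5}$. So $\mathcal E$ fails with probability $O(1/T)$. In Steps 2 and 3 we work on $\mathcal E$.

\paragraph{Step 2: the scale does not become too small.}
Let $\sigma^*$ be the largest scale with $BT/\sqrt{\sigma^*}\ge Q$. It exists because $Q\le T$. We have $\sigma^*\le T/L$, and
\begin{equation}\label{eq:sigma}
BT/\sqrt{\sigma^*}\le\sqrt2\,Q .
\end{equation}
Indeed, \eqref{eq:sigma} follows from maximality if $2\sigma^*\in\mathcal T$, and from $\sigma^*>T/2$ otherwise.

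Suppose that a phase with $\sigma=\sigma^*$ starts at round $a$. Applying (E1) on each constant piece of $\bA$ gives
\[
\sum_{t=a}^Tx_t\le BL\sqrt\sigma+\frac{BT}{\sqrt\sigma}+22K^2G\le\frac{2BT}{\sqrt\sigma}.
\]
By (E2) and $x_t,z_t^I\ge0$, a winning interval $I$ has $\sum_{t\in I}x_t\ge12B\sqrt{|I|}$. So at most $T/(6\sqrt{\sigma\tau})$ intervals of length $\tau$ are winning. By (E3), each scale records at most $T/(3\sigma)+5\log T<k_\sigma$ wins, and the phase lasts until round $T$. Thus every phase has $\sigma\ge\sigma^*$ and records at most $k_\sigma$ wins at each scale.

\paragraph{Step 3: the regret of the main learners.}
Consider a phase $[a,b]$ with scale $\sigma$. Every winning interval inside $[a,b]$ with a successful launch coin produces a win. By (E3), for each length $\tau\le\sigma$,
\begin{equation}\label{eq:wins}
\sqrt\tau\cdot\#\{\text{winning intervals of length $\tau$ in }[a,b]\}\le(2k_\sigma+10\log T)\sqrt\sigma\le4k_\sigma\sqrt\sigma .
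\end{equation}

Intersect each constant piece of $\bA$ with $[a,b]$, and partition the result into its maximal dyadic subintervals of length at most $\sigma$. Call these \emph{roots}. A piece of length $s$ gives at most $s/\sigma$ roots of length $\sigma$ and at most two roots of each smaller length. The square roots of their lengths sum to at most $s/\sqrt\sigma+7\sqrt s$. By the Cauchy--Schwarz inequality,
\[
\sum_{I\text{ root}}\sqrt{|I|}\le T/\sqrt\sigma+7\sqrt{LT}.
\]

Call $I$ \emph{heavy} if $\sum_{t\in I}x_t\ge24B\sqrt{|I|}$. Starting from the roots, split heavy intervals into halves until none remains. This terminates because a single round is never heavy. The final intervals partition $[a,b]$, and each is a root or a half of a split interval. Hence
\begin{equation}\label{eq:tree}
\sum_{t=a}^bx_t\le24B\Big(\sum_{I\text{ root}}\sqrt{|I|}+\sqrt2\sum_{I\text{ split}}\sqrt{|I|}\Big).
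\end{equation}

Let $I$ be a split interval. If $\sum_{t\in I}z_t^I\le4B\sqrt{|I|}$, then by (E2) its score never falls below $-8B\sqrt{|I|}$ and ends at or above $16B\sqrt{|I|}$. So $I$ is winning. Otherwise, since $\bA$ is constant on $I$, (E1) for the challenger gives $4B\sqrt{|I|}<2B\sqrt{|I|}+22K^2G_I$, that is, $B\sqrt{|I|}<11K^2G_I$. Dyadic intervals of equal length are disjoint, so \eqref{eq:wins} and \eqref{eq:tree} yield
\[
\sum_{t=a}^bx_t=O\Big(B\sqrt{LT}+P\Big(\frac{BT}{\sqrt\sigma}+B\sqrt\sigma\log T+K^2G\Big)\Big).
\]
There are fewer than $P$ phases, and their scales are distinct powers of two in $[\sigma^*,T]$. We sum the two geometric series and use \eqref{eq:sigma}. The main learners contribute $O(Q\log^2T)$ in total.

\paragraph{Step 4: the cost of the challengers.}
Let $x_t$ now refer to the main learner that is active in round $t$. Then
\[
\E[\dreg]=\E\sum_{t=1}^T\Big(x_t+\frac1P\sum_{I\text{ active at }t}(z_t^I-x_t)\Big).
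\]
Each summand lies in $[0,1]$, so the complement of $\mathcal E$ contributes $O(1)$.

A challenger stops with score at least $-16B\sqrt{|I|}-P$. On $\mathcal E$, by (E2) and $P\le B$, the sum of $z_t^I-x_t$ over its lifetime is at most $21B\sqrt{|I|}$. Charge this amount to its launch coin, which belongs to a scale $\sigma\ge\sigma^*$. The expected contribution of all challengers is then at most
\[
\frac1P\sum_{\sigma\ge\sigma^*}\sum_{\tau\le\sigma}\frac T\tau\sqrt{\frac\tau\sigma}\cdot21B\sqrt\tau\le21\sum_{\sigma\ge\sigma^*}\frac{BT}{\sqrt\sigma}=O(Q),
\]
where $\sigma$ and $\tau$ range over $\mathcal T$. Together with Step 3, this proves the theorem.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:smooth}}

Let $u_t=t/T$. As a function of nonnegative attraction parameters, the payoff has first partial derivatives $(r_i-R)/W$ and second partial derivatives $(2R-r_i-r_j)/W^2$. These are bounded in absolute value by $1$ and $2$.

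\paragraph{Part (i).}
We may assume $T\ge N$. Let $F_X(u)$ be the payoff of $X$ under the parameters $f_i(u)$. Then $|F_X'|,|F_X''|\le H':=3K^2H^2$. The functions $\tilde F_X(u)=F_X(u)+H'u^2/2$ are convex, and so is their maximum $\tilde F$. Let $S_t^*$ be optimal in round $t$. Then $s_t=\tilde F_{S_t^*}'(u_t)\in[-H',2H']$ is a subgradient of $\tilde F$ at $u_t$, so it is nondecreasing in $t$.

For an integer $b\ge1$, cut $[T]$ wherever $\lceil bu_t\rceil$ or $\lfloor bs_t/H'\rfloor$ changes. This gives at most $4b$ blocks. For rounds $t,t'$ in the same block, convexity gives
\[
\varepsilon_t(S_{t'}^*)\le\tilde F(u_t)-\tilde F(u_{t'})-s_{t'}(u_t-u_{t'})\le(s_t-s_{t'})(u_t-u_{t'})\le H'/b^2 .
\]
On each block let $\bA$ equal $S_{t'}^*$, where $t'$ maximizes $R_{t'}^*$ over the block. Its floor is at least $R_{t'}^*\ge R_t^*$, so its shortfall equals its regret. Thus $L(\bA)\le4b$ and $G(\bA)\le H'T/b^2$. Apply Theorem~\ref{thm:main} with $b=\lceil(T/N)^{1/5}\rceil$.

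\paragraph{Parts (ii) and (iii).}
First suppose that, on some interval, the parameters are positive polynomials $\tilde f_i(u)$ of degree at most $d'\ge1$, with $\tilde f_i=0$ for null items. We claim that there is a choice of optimal assortments with $O(N^8d'^5)$ changes.

By \eqref{eq:lin}, which holds for all nonnegative parameters, an optimal assortment is determined by the signs of the polynomials $\tilde f_i(u)(r_i-z)-\tilde f_j(u)(r_j-z)$, evaluated with $z$ equal to the optimal payoff. A family of $s$ polynomials of degree at most $d'+1$ in two variables realizes $O(s^2d'^2)$ sign vectors \citep{PR}. So some family of $O(N^4d'^2)$ assortments contains an optimal one for every $u$. The payoffs of two assortments either agree identically or agree at no more than $2d'$ points. Between consecutive such points, one member of the family stays optimal. This proves the claim.

Now suppose that $[0,1]$ splits into $b$ intervals, on each of which every $f_i$ is within $\zeta$ of a polynomial of degree at most $d'$. Adding $\zeta$ makes these polynomials positive and leaves them within $2\zeta$ of $f_i$. All payoffs then differ from the true ones by at most $2K\zeta$. Let $\bA$ follow the optimal assortments of the polynomial model. The floor of $A_t$ is at least the optimal payoff in that model, so $g_t(A_t)\le4K\zeta$. Therefore
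\[
L(\bA)=O(bN^8d'^5),\qquad G(\bA)\le4K\zeta T .
\]
For (ii), Taylor's theorem allows $d'=\beta$ and $\zeta=Hb^{-\beta}$, and we take $b=\lceil T^{1/(2\beta+1)}\rceil$. For (iii), take $b=1$ and $d'=\lceil e^2d+\log T\rceil$. The Taylor remainder of the sinusoids is at most $H(ed/d')^{d'}\le H/T$. In both cases Theorem~\ref{thm:main} gives the stated bound.\hfill$\square$

\section{Lower bounds: Omitted proofs}\label{apx:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use $L$ blocks of length $T_0=\lfloor T/L\rfloor\ge T/(2L)$, and keep the last parameters in any remaining rounds. For each block, draw an independent uniform $K$-subset $A$ of $[N]$ and set
\[
\omega_i=\frac{1+\rho\,\bm1\{i\in A\}}{2K},\qquad \rho=\min\Big\{1,\frac14\sqrt{KN/T_0}\Big\}.
\]
Fix a block, and condition on the earlier blocks and on the algorithm's random bits. The payoff of $S$ is Bernoulli with mean $\omega(S)/(1+\omega(S))$, where $\omega(S)\le1$. The regret of $S$ is therefore at least $\frac\rho8(1-|S\cap A|/K)$.

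Generate $A$ as $A'\cup\{i\}$, where $A'$ is a uniform $(K-1)$-subset and $i$ is uniform outside $A'$. Let $T_i$ count the rounds of the block in which $i$ is offered. By symmetry, the expected regret of the block is at least $\frac\rho8(T_0-\E T_i)$.

Fix $A'$. Let $\mathbb P_i$ be the law of the observations when $A=A'\cup\{i\}$, and let $\mathbb P_0$ be their law when only the items of $A'$ have the larger attraction. There are $N'=N-K+1\ge3N/4\ge3K$ choices of $i$, so the average of $\E_0T_i$ over them is at most $T_0/3$.

Suppose that an offered set has $s$ non-null items, one of which is $i$. The two Bernoulli means differ by at most $\rho/(2K)$, and the mean under $\mathbb P_i$ lies in $[s/(4K),1/2]$. Their Kullback--Leibler divergence is thus at most $(\rho/2K)^2\cdot8K/s=2\rho^2/(Ks)$. It is zero if $i$ is not offered. The chain rule gives $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le2\rho^2T_0/K$. By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_i$ is at most
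\[
\sqrt{\frac{\rho^2T_0}{KN'}}\le\sqrt{\frac1{12}}<\frac13 .
\]
Hence $\E T_i\le2T_0/3$, and each block contributes at least $\rho T_0/24$. The total is at least $\frac1{150}\min\{T,\sqrt{KNLT}\}$ on average over the instances, and so for at least one of them.
\end{proof}

\end{document}
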